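# A short proof of the sample complexity of worst-case identification of FIR linear systems

Claude

*Autonomous unpublished manuscript*

**Abstract:** An impulse response of length $N$ is to be estimated in the $\ell_1$ norm from outputs corrupted by noise of magnitude at most $\delta$. Dahleh, Theodosopoulos and Tsitsiklis proved that the shortest input guaranteeing an uncertainty set of diameter at most $2K\delta$ has length $2^{N(f(1/K)+o(1))}$, where $f$ is given by the binary entropy function. We give a short, self-contained proof of their theorem, including its nonasymptotic lower bound. The upper bound is attained by an explicit input, which lists all sign vectors that contain few distinct blocks. Its accuracy follows from one expectation, with no discretization of the model set and no union bound.

**Keywords:** Worst-case identification; sample complexity; input design; two-stage codes.

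## 1. Introduction

In worst-case identification, nothing is assumed about the measurement noise except a bound $\delta$ on its magnitude. An experiment is judged by the diameter of the set of plants that the data fail to exclude. For FIR plants of length $N$ and the $\ell_1$ norm, a small diameter requires an input of length exponential in $N$. Lower bounds of this kind were found by Kacewicz and Milanese [7] and by Poolla and Tikku [10]. Dahleh, Theodosopoulos and Tsitsiklis [3] determined the exact exponent for every target diameter $2K\delta$ with $K>1$. See [5] for a review, and [12] for recent work on experiment design under bounded noise.

The difficult half of the theorem in [3] is the upper bound, because one input must serve a continuum of plants. The proof there chooses the input at random and has three stages. First, a large deviations lower bound is extended, by conditioning and cyclic shifts, to sums of random signs with arbitrary weights. Second, an $\ell_1$ sphere is replaced by a finite net. Third, a union bound over the net is balanced against the probability of failure for one plant. The authors remark that they could not construct a suitable input explicitly.

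The closest related arguments that we know concern random polytopes, since the task is to find a small set of sign vectors whose convex hull contains $[-1/K,1/K]^N$. Dyer, Füredi and McDiarmid [4] estimated the probabilities of half-spaces in the discrete cube in terms of entropy. Estimates of this type can be converted into inclusions by the $\varepsilon$-net theorem, as in Naszódi [8], or by the results of Hayakawa, Lyons and Oberhauser [6]. This route still needs both a tail estimate for arbitrary weights and an argument that controls all directions at once.

The proof in this paper needs neither. We cut sign vectors into short blocks and let the input list every vector in which few distinct blocks occur. Given a plant, we round each block of its sign pattern to the nearest word in a random dictionary. By symmetry, all coordinates are equally likely to be altered, so the magnitudes of the impulse response coefficients play no role. Every possible outcome of the rounding already appears in the input, so each plant may use its own dictionary and no union bound is needed.

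The coding ideas that we use are classical. Rounding to a random dictionary is Shannon's argument in rate-distortion theory [13], and the symmetry of the resulting errors is used for channel simulation by Bennett, Shor, Smolin and Thapliyal [1]. Describing a long word by a dictionary and one index per block is Ziv's two-stage code [14]; see also [2]. Explicit covering codes have likewise been assembled from short codes [9,11], although a covering radius bound alone only handles plants whose coefficients have equal magnitudes. Our contribution is the observation that the set of all two-stage codewords handles arbitrary magnitudes at the optimal exponent. For the lower bound we keep the Chernoff argument of [3], condensed into one chain of inequalities.

## 2. Problem definition

We use the setting of [3]. A plant is a vector $h\in\mathbb R^N$. The set $U_n$ of inputs of length $n$ consists of the real sequences $u$ with $|u_i|\le 1$ for $1\le i\le n$ and $u_i=0$ for all other $i$. An experiment returns

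$$
y=u*h+d,\qquad (u*h)_j=\sum_{i=1}^N h_i u_{j-i}, \tag{2.1}
$$

where the disturbance satisfies $\|d\|_\infty\le\delta$ for a given $\delta>0$. The plants that could have produced $y$ form the uncertainty set

$$
S_{N,n}(y,u)=\{\phi\in\mathbb R^N : \|y-u*\phi\|_\infty\le\delta\}.
$$

With diameters measured in the $\ell_1$ norm, put

$$
D_{N,n}(u)=\sup_{h\in\mathbb R^N}\ \sup_{\|d\|_\infty\le\delta}\operatorname{diam} S_{N,n}(u*h+d,u),
\qquad
D^*_{N,n}=\inf_{u\in U_n}D_{N,n}(u).
$$

Logarithms are to base 2, and $H(x)=-x\log x-(1-x)\log(1-x)$ is the binary entropy function. For $0<\alpha<1$, let

$$
f(\alpha)=1-H\Big(\frac{1-\alpha}{2}\Big)
=\frac{1+\alpha}{2}\log(1+\alpha)+\frac{1-\alpha}{2}\log(1-\alpha)>0. \tag{2.2}
$$

The result to be proved is Theorem 2.2 of [3].

**Theorem 2.1** (Dahleh, Theodosopoulos and Tsitsiklis). *For $K>1$, let $n^*(N,K)$ be the least $n$ with $D^*_{N,n}\le 2K\delta$. Then:*

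(a) $n^*(N,K)\ge 2^{Nf(1/K)-1}-N+2\lceil N/K\rceil-1$.

(b) $\lim_{N\to\infty}(1/N)\log n^*(N,K)=f(1/K)$.

We write $\alpha=1/K$ throughout. The proof uses two lemmas. The first is the usual reformulation of the problem as a norm inequality, which also underlies [3].

**Lemma 2.1.** *If $u\in U_n$ satisfies*

$$
\|u*h\|_\infty\ge\alpha\|h\|_1\qquad\text{for all } h\in\mathbb R^N, \tag{2.3}
$$

*then $D_{N,n}(u)\le 2K\delta$. Conversely, if $D^*_{N,n}\le 2K\delta$, then some $u\in U_n$ satisfies (2.3).*

**Proof.** Two plants $\phi,\psi$ in the same uncertainty set obey $\|u*(\phi-\psi)\|_\infty\le2\delta$, so (2.3) gives $\|\phi-\psi\|_1\le 2K\delta$.

For the converse, let $K'>K$ and choose $u$ with $D_{N,n}(u)\le 2K'\delta$. If $\|u*h\|_\infty\le\delta$, then $\pm h\in S_{N,n}(0,u)$, and so $\|h\|_1\le K'\delta$. By scaling, $\|h\|_1\le K'\|u*h\|_\infty$ for all $h$. Now let $K'\downarrow K$ and take a limit point of these inputs in the compact set $U_n$. □

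The second lemma is the main step. We regard a vector of length $km$ as $k$ consecutive *blocks* of length $m$.

**Lemma 2.2.** *Let $k,m\ge1$ and $0\le r\le m$ be integers, and set*

$$
p=2^{-m}\binom mr,\qquad M=\lceil m/p\rceil .
$$

*Let $V$ be the set of vectors in $\{-1,1\}^{km}$ having at most $M$ distinct blocks. Then $|V|\le 2^{mM}M^k$, and for every $h\in\mathbb R^{km}$ there is a $v\in V$ with*

$$
\sum_i v_ih_i\ge\Big(1-\frac{2(r+1)}m\Big)\|h\|_1. \tag{2.4}
$$

**Proof.** An element of $V$ can be specified by a list of $M$ words in $\{-1,1\}^m$, with repetitions allowed, and one index into the list for each block. This gives the bound on $|V|$.

Given $h$, choose $s\in\{-1,1\}^{km}$ with $s_ih_i=|h_i|$. Draw one list of $M$ independent, uniformly distributed words in $\{-1,1\}^m$. Replace each block of $s$ by the word in the list that differs from it in the fewest positions, taking the earliest in case of a tie. The resulting random vector $v$ always belongs to $V$.

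Fix a block of $s$, and let $A_\ell$ be the set of positions where it differs from the $\ell$-th word. Then $A_1,\dots,A_M$ are independent, uniformly distributed subsets of $\{1,\dots,m\}$, and the set $A$ of altered positions is the earliest one of minimum size. Each $A_\ell$ has size $r$ with probability $p$, so

$$
E|A|\le r+m\Pr(|A|>r)\le r+m(1-p)^M\le r+me^{-m}\le r+1 .
$$

The rule selecting $A$ looks only at sizes, so the distribution of $A$ is invariant under permutations of $\{1,\dots,m\}$. Each position is therefore altered with the same probability, $E|A|/m\le (r+1)/m$. This holds in every block, and hence

$$
E\sum_i v_ih_i=\sum_i|h_i|\big(1-2\Pr(v_i\ne s_i)\big)\ge\Big(1-\frac{2(r+1)}m\Big)\|h\|_1 .
$$

Some outcome $v$ does at least as well as the average. □

**Proof of Theorem 2.1(a).** Suppose that $D^*_{N,n}\le2K\delta$, and use Lemma 2.1 to choose $u\in U_n$ satisfying (2.3). For every $s\in\{-1,1\}^N$ there is then an index $j$ with $|(u*s)_j|\ge\alpha N$. This requires at least $q=\lceil\alpha N\rceil$ nonzero terms in the convolution sum, which has at most $\min\{j-1,\,N+n+1-j\}$ of them. Thus $j$ lies in

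$$
J=\{q+1,\dots,N+n+1-q\},\qquad |J|=N+n-2q+1 .
$$

Averaging over a uniformly distributed $s$, we obtain, for every $t>0$,

$$
\tfrac12e^{t\alpha N}\le E\sum_{j\in J}\cosh\big(t(u*s)_j\big)
=\sum_{j\in J}\prod_{i=1}^N\cosh(tu_{j-i})\le|J|(\cosh t)^N. \tag{2.5}
$$

Choose $t$ with $\tanh t=\alpha$. Then $e^{\pm t}/\cosh t=1\pm\alpha$, so

$$
\frac{e^{t\alpha}}{\cosh t}=(1+\alpha)^{(1+\alpha)/2}(1-\alpha)^{(1-\alpha)/2}=2^{f(\alpha)} .
$$

Now (2.5) reads $N+n-2q+1\ge2^{Nf(\alpha)-1}$, which is (a). □

**Proof of Theorem 2.1(b).** Since $f(\alpha)>0$, part (a) gives $\liminf_{N\to\infty}(1/N)\log n^*(N,K)\ge f(\alpha)$. For the upper bound, apply Lemma 2.2 with

$$
m=\big\lfloor\tfrac12\log N\big\rfloor,\qquad k=\lceil N/m\rceil,\qquad r=\big\lfloor\tfrac12(1-\alpha)m\big\rfloor-1, \tag{2.6}
$$

where $N$ is large enough that $r\ge0$. The factor in (2.4) is then at least $\alpha$.

Let $u$ be the concatenation of all elements of $V$, each written backwards. Its length is $n=km|V|$. Given $h\in\mathbb R^N$, pad it with zeros to length $km$. If the reversal of $v\in V$ ends at time $j$, then $(u*h)_{j+1}=\sum_i v_ih_i$. Hence (2.4) implies (2.3), and Lemma 2.1 gives $n^*(N,K)\le n$.

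It remains to estimate $n$. The bound on $|V|$ yields

$$
\frac{\log n}N\le\frac{\log(km)+mM}{N}+\frac{km}N\cdot\frac{\log M}m. \tag{2.7}
$$

We have $km/N\to1$ and $M\le m2^m\le m\sqrt N$, so the first term on the right tends to zero. For the second term, recall that

$$
\frac1{m+1}\le\binom mr2^{-mH(r/m)}\le1,
$$

because the middle expression is the largest of the $m+1$ probabilities of the binomial distribution with parameters $m$ and $r/m$. Since $m\to\infty$ and $r/m\to(1-\alpha)/2$, it follows that

$$
\frac{\log M}m=1-H\Big(\frac rm\Big)+O\Big(\frac{\log m}m\Big)\longrightarrow f(\alpha).
$$

Thus (2.7) gives $\limsup_{N\to\infty}(1/N)\log n^*(N,K)\le f(\alpha)$, and (b) follows. □

## 3. Conclusions

We have proved both parts of the sample complexity theorem of [3]. The weighted tail estimate, the net and the union bound in the original proof of the upper bound are all replaced by the averaging argument of Lemma 2.2. Randomness enters only in the analysis, so the proof also supplies an explicit $\pm1$ input with the optimal exponent $f(1/K)$. We have not tried to optimize the lower-order terms: for fixed $K$, (2.7) gives $\log n\le Nf(1/K)+O(N\log\log N/\log N)$.
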